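\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\rm e}}
\newcommand{\jj}{{\rm j}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf The Least Safety Margin of High-Order Linear\\
Disturbance Observers under Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how far observer-based safety-critical control with input
delay can be improved by raising the controller order. We consider single-input,
minimum-phase linear systems with a known delay $\tau$, a matched Lipschitz
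disturbance, and an affine barrier function of relative degree $\rho$ whose step
response $g$ satisfies $g(\tau)\neq0$. Per unit Lipschitz constant, every
controller needs a safety margin of at least $\int_0^\tau|g|$. We prove that the
least margin of linear time-invariant controllers of order $N$ exceeds this limit
by $(2\rho/\pi^2+o(1))\,\tau|g(\tau)|\ln N/N$ as $N\to\infty$. The upper bound
comes from an explicit disturbance observer. The lower bound holds even if the
order is unrestricted and $N$ counts only the unstable poles of the controller.
In a drag-free connected cruise control example, the first-order observer of Alan
et al.\ needs more than nine times the limit for every stabilizing choice of gains.
\end{abstract}

\section{Introduction}\label{sec:intro}

A controller that must stay safe under disturbances has to operate at some
distance from the boundary of the safe set. For an automated truck, this margin is
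an extra gap to the vehicle ahead. Control barrier functions (CBFs)~\cite{ames}
certify safety, and their robust versions~\cite{jankovic} size the margin by the
magnitude of the disturbance.

Disturbance observers (DOBs) allow the margin to be sized by the rate of the
disturbance instead~\cite{das,alan}. Alan et al.~\cite{alan} use a first-order DOB
for Lipschitz disturbances and obtain a margin inversely proportional to the
observer gain. Their stability charts for a connected truck show that an input
delay caps this gain. This leaves open how much of the resulting margin is due to
the delay and how much to the observer. Predictor-based CBF
designs~\cite{molnar1,molnar2}, including the recent work~\cite{kiss}, compensate
for delay by storing the input history. They give sufficient conditions for safety
rather than the least margin at a given controller complexity.

For linear systems, minimizing the margin is an $L^1$ control
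problem~\cite{dahleh}, and optimal controllers can be approximated by rational
ones~\cite{ohta}. Optimal rates are known for the rational approximation of delay
systems~\cite{glover}, and so is the widest band on which an all-pass function of
given degree can follow a delay~\cite{jawecki}. Such results concern the
approximation of a given transfer function, so they do not bound the performance
of every controller of a given order. It is also known that $H^\infty$-optimal
controllers for delay systems can have infinitely many unstable
poles~\cite{flamm}. We are not aware of a sharp relation between $L^1$ performance
under delay and either the order or the number of unstable poles.

This paper provides both relations. Consider a single-input, minimum-phase linear
system with known delay $\tau$ and a matched Lipschitz disturbance. Let $g$ be the
step response of an affine CBF with relative degree $\rho$, and let
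$g(\tau)\neq0$. We show that the least margin, per unit Lipschitz constant, over
stabilizing linear time-invariant (LTI) controllers of order $N$ is:
\begin{equation*}
\int_0^\tau|g(t)|\,\dd t+\Big(\frac{2\rho}{\pi^2}+o(1)\Big)\tau|g(\tau)|\frac{\ln N}{N},
\quad N\to\infty .
\end{equation*}
The first term is the familiar cost of being unable to act for time $\tau$. Our
contribution is the second term. The same formula holds for controllers of
arbitrary order with at most $N$ unstable poles. Hence no number of stable states
brings an LTI controller arbitrarily close to the limit.

Section~\ref{sec:prelim} defines the margin. Section~\ref{sec:observer} bounds the
margin of the first-order DOB and constructs the high-order DOB.
Section~\ref{sec:main} states the main theorem and proves the lower bound.
Section~\ref{sec:discussion} discusses its scope, and
Section~\ref{sec:conclusions} concludes. The truck of~\cite{alan} serves as a
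running example.

\section{Preliminaries}\label{sec:prelim}

Consider the system and the barrier function:
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+B\big(u(t-\tau)+b(t)\big),\quad h(x)=h^*+Cx,
\end{equation}
with scalar input $u$, scalar disturbance $b$ and delay $\tau>0$. The state
$x\in\R^n$ is measured from an operating point, whose clearance from the boundary
of the safe set $\{h\geq0\}$ is $h^*$. We write:
\begin{equation*}
P(s)=C(sI-A)^{-1}B=\frac{z(s)}{a(s)},\qquad G(s)=\frac{P(s)}{s},
\end{equation*}
where $a(s)=\det(sI-A)$. The relative degree is $\rho=n-\deg z\geq1$, and the step
response $g$ is the inverse Laplace transform of $G$.

\begin{assumption}\label{ass:plant}
The polynomial $z$ is monic, and its zeros have negative real parts.
\end{assumption}

\begin{assumption}\label{ass:b}
The system and the controller are at rest for $t\leq0$. The disturbance vanishes
for $t\leq0$ and has Lipschitz constant $b_h>0$.
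\end{assumption}

Making $z$ monic only rescales $u$ and $b$. For $\rho=1$ it makes $b$ the effect
of the disturbance on $\dot h$, as in~\cite{alan}. We call a controller
\emph{safe} if $h(x(t))\geq0$ for all $t\geq0$ and all $b$ allowed by
Assumption~\ref{ass:b}.

An LTI controller has the form:
\begin{equation}\label{eq:ctrl}
\dot\xi=A_c\xi+B_cx,\qquad u=C_c\xi+D_cx .
\end{equation}
This covers any finite-dimensional linear DOB combined with a linear CBF-based
control law. The \emph{order} is $\dim\xi$. The \emph{unstable poles} are the
eigenvalues of $A_c$ with positive real part, counted with multiplicity. Let $K$
be the transfer function of~\eqref{eq:ctrl}, let $a_c(s)=\det(sI-A_c)$, and let
$L(s)=-K(s)(sI-A)^{-1}B$. The controller is \emph{stabilizing} if the
characteristic function $H=aa_c(1+L\e^{-s\tau})$ has no zeros in $\re s\geq0$. The
sensitivity function is:
\begin{equation}\label{eq:S}
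S=\frac{aa_c}{H}=1-\e^{-s\tau}R,\qquad R=\frac{aa_cL}{H}.
\end{equation}
Here $aa_cL$ is a polynomial of lower degree than $aa_c$. For a stabilizing
controller, $R$ is therefore analytic in $\re s\geq0$ and tends to zero there as
$|s|\to\infty$.

Let $\varphi$ be the closed-loop response of $Cx$ to a unit step in $b$. Its
Laplace transform is $GS$. We define the \emph{margin} $\mu$ of the controller and
the \emph{delay limit} $\mu_\infty$ by:
\begin{equation*}
\mu\triangleq\int_0^\infty|\varphi(t)|\,\dd t,\qquad
\mu_\infty\triangleq\int_0^\tau|g(t)|\,\dd t .
\end{equation*}
The following fact is standard in peak-to-peak analysis.

\begin{lemma}\label{lem:margin}
Under Assumption~\ref{ass:b}, a stabilizing controller~\eqref{eq:ctrl} is safe if
and only if $h^*\geq b_h\mu$. No causal controller, linear or not, is safe if
$h^*<b_h\mu_\infty$.
\end{lemma}
\begin{proof}
We have $Cx(t)=\int_0^t\varphi(t-t')\dot b(t')\,\dd t'$, whose minimum over
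$|\dot b|\leq b_h$ is $-b_h\int_0^t|\varphi|$. For $t\leq\tau$ the input has not
yet acted, so the same formula holds for any controller with $g$ in place of
$\varphi$.
\end{proof}

\begin{example}\label{ex:truck}
The truck of~\cite{alan} follows a leader with the CBF $h=D-D_{\rm sf}-Tv$, where
$D$ is the distance, $v$ is the speed, $D_{\rm sf}$ is the stopping distance and
$T=1/\kappa$ is the time headway. The road grade is the disturbance. We neglect
air drag and keep the speed of the leader constant. With $x_1,x_2$ denoting the
deviations of $D,v$, and with the input scaled by $-T$:
\begin{equation*}
\dot x_1=-x_2,\quad \dot x_2=-\kappa\big(u(t-\tau)+b\big),\quad Cx=x_1-Tx_2 .
\end{equation*}
Thus $P(s)=(s+\kappa)/s^2$, $\rho=1$, $g(t)=t+\kappa t^2/2$ and
$\mu_\infty=\tau^2/2+\kappa\tau^3/6$. The values in~\cite{alan} are
$\kappa=0.5$~1/s, $\tau=0.8$~s and $b_h\approx1.076$~m/s$^2$. They give
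$\mu_\infty\approx0.3627$~s$^2$ and $b_h\mu_\infty\approx0.39$~m.
\end{example}

Rescaling time and $h$ leaves $(\mu-\mu_\infty)/(\tau|g(\tau)|)$ unchanged. Except
in the examples and in the statement of Theorem~\ref{theo:main}, we therefore take
$\tau=1$ from now on, and write $\gamma=g(1)$ and $\varepsilon=\mu-\mu_\infty$.

Let $G_1$ and $\Psi$ be the Laplace transforms of $g(1+t)$ and
$\psi(t)=\varphi(1+t)$, $t\geq0$. Since $\varphi=g$ on $[0,1]$, we have
$G-GS=\e^{-s}(G_1-\Psi)$, and so:
\begin{equation}\label{eq:identity}
GR=G_1-\Psi,\qquad \|\psi\|_{L^1}=\varepsilon .
\end{equation}
The function $G_1$ is rational with denominator $sa(s)$. As $s\to\infty$ we have
$sG_1\to\gamma$ and $s^{\rho+1}G\to1$. Both $G_1/G$ and $1/G$ have denominator
$z$, and $|\Psi|\leq\varepsilon$ in $\re s\geq0$. Hence every stabilizing
controller with $\varepsilon\leq1$ satisfies:
\begin{equation}\label{eq:Rbound}
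|R(s)|\leq c\,(1+|s|)^\rho(1+\varepsilon|s|),\qquad \re s\geq0,
\end{equation}
where $c$ depends only on the plant. The value of the constant $c$ may change from
line to line.

\section{Disturbance Observer}\label{sec:observer}

We first show that retuning does not bring the first-order DOB close to the delay
limit.

\begin{example}\label{ex:first}
For Example~\ref{ex:truck}, the controller of~\cite{alan} reads:
\begin{equation*}
u=x_2-\alpha h-\hat b+\sigma,\quad \hat b=k_bh-\xi,\quad
\dot\xi=k_b(\sigma-\alpha h),
\end{equation*}
with $\alpha,k_b>0$ and $h^*=\sigma/\alpha$. After a shift of $\xi$, it has the
form~\eqref{eq:ctrl} with order one. Its characteristic function is
$H=s^3+(e_1s^2+e_2s+e_3)\e^{-s\tau}$, where $e_1,e_2,e_3$ are the elementary
symmetric polynomials of $\alpha,k_b,\kappa$. Evaluating $GS=(s+\kappa)/H$ at
$s=0$ gives $\mu\geq1/(\alpha k_b)$.

The imaginary part of $\e^{\jj\omega\tau}H(\jj\omega)$ is $\omega\chi(\omega)$,
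where $\chi(\omega)=e_2-\omega^2\cos\omega\tau$. By Pontryagin's
theorem~\cite[Ch.~13]{bellman}, stability implies that this entire function has
only real zeros. Since $\chi$ is even and of exponential type, Hadamard's theorem
gives $\chi=e_2\prod_i(1-\omega^2/\omega_i^2)$ with real $\omega_i$. So $\chi$
decreases strictly up to its first positive zero. As $\chi(\pi/(2\tau))=\chi(0)$,
this zero lies below $\pi/(2\tau)$, and:
\begin{equation*}
e_2\tau^2\leq\max_{0\leq r\leq\pi/2}r^2\cos r<0.55 .
\end{equation*}
With $e_2\geq2\kappa\sqrt{\alpha k_b}+\alpha k_b$, all stabilizing gains satisfy:
\begin{equation}\label{eq:first}
\mu\geq\Big(\sqrt{\kappa^2+0.55/\tau^2}-\kappa\Big)^{-2}.
\end{equation}
For the values in Example~\ref{ex:truck}, this gives
$\mu>3.266$~s$^2>9\mu_\infty$.
\end{example}

Our high-order DOB has the structure of internal model control~\cite{morari}. It
consists of a delay model, a low-pass filter and a predictor. The delay model must
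cover as wide a band as possible per state. The next lemma approaches the bandwidth
of $\pi$ per state, which is the threshold for all-pass approximation
in~\cite{jawecki}.

\begin{lemma}\label{lem:delay}
For each $\eta>0$ there is $c_0>0$ such that, for all large $\Omega$, some real
rational function $M_0$ of degree at most $(1+\eta)\Omega/\pi+O(\sqrt\Omega)$
satisfies $|M_0|\leq1$ in $\re s\geq0$ and:
\begin{equation*}
|M_0(s)-\e^{-s}|\leq\e^{-c_0\sqrt\Omega}\quad\text{for }\re s\geq0,\ |s|\leq\Omega .
\end{equation*}
\end{lemma}
\begin{proof}
Let $\omega_i=(2i-1)\pi$, $m=\lceil(1+\eta)\Omega/(2\pi)\rceil$ and
$l=\lceil\sqrt\Omega\rceil$. The partial fraction expansion of $\tanh$ gives:
\begin{equation*}
\tanh\frac s2=\sum_{i=1}^m\frac{4s}{s^2+\omega_i^2}+\int\frac{s\,\dd\nu(t)}{1+ts^2},
\end{equation*}
where $\nu$ has mass $4\omega_i^{-2}$ at $\omega_i^{-2}$ for each $i>m$. Its total
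mass is at most $1/2$, and it lives on $(0,(1+\eta)^{-2}\Omega^{-2}]$.

Replace $\nu$ by its $l$-point Gauss quadrature and call the resulting function
$Z$. The quadrature has positive weights, has nodes in the same interval, and
matches the moments of orders $0,\dots,2l-1$. Expanding $(1+ts^2)^{-1}$ in a
geometric series yields:
\begin{equation*}
\Big|Z(s)-\tanh\frac s2\Big|\leq\frac{\Omega\,(1+\eta)^{-4l}}{1-(1+\eta)^{-2}},
\qquad|s|\leq\Omega .
\end{equation*}
The function $Z$ is a positive combination of $m+l$ terms $s/(s^2+\omega^2)$. So
its degree is at most $2m+2l$, and $\re Z>0$ for $\re s>0$. Put
$M_0=(1-Z)/(1+Z)$. The map $w\mapsto(1-w)/(1+w)$ sends $\re w\geq0$ into the
closed unit disc, is $2$-Lipschitz there, and sends $\tanh(s/2)$ to $\e^{-s}$.
Both claims follow for $\re s>0$, and by continuity for $\re s=0$.
\end{proof}

The filter must attenuate the frequencies outside this band with as little lag as
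possible. The constant $2/\pi$ below is the one given by Bode's gain--phase
relation~\cite{bode}.

\begin{lemma}\label{lem:filter}
For each $\eta>0$ there is a stable, strictly proper, real rational function $f$
with $f(0)=1$, $|f|\leq1$ in $\re s\geq0$, $|f(\jj\omega)|\leq\e^{-1}$ for
$|\omega|\geq1$, and $0<\beta\triangleq-f'(0)\leq2/\pi+\eta$.
\end{lemma}
\begin{proof}
The Butterworth polynomial $\mathcal B_m$ is Hurwitz, with $\mathcal B_m(0)=1$,
$\mathcal B_m'(0)=1/\sin(\pi/(2m))$ and
$|\mathcal B_m(\jj\omega)|^2=1+\omega^{2m}$. For $r>1$ let:
\begin{equation*}
f(s)=\frac{\mathcal B_m(r\e^{-r/m}s)}{\mathcal B_m(rs)\,(1+s/m)} .
\end{equation*}
Then $|f(\jj\omega)|^2\leq\min\{1,\e^{-2r}+(r\omega)^{-2m}\}$, and
$-f'(0)\to2r^2/\pi$ as $m\to\infty$. Take $r$ close to $1$ and then $m$ large. The
maximum principle extends $|f|\leq1$ to the half-plane.
\end{proof}

We now define the observer. Fix $\eta\in(0,1)$ and let $\Omega$ be large. We refer
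to the $n+1$ zeros of $sa(s)$ as the \emph{nodes}, and all interpolation at the
nodes respects multiplicity. Choose $r_0\geq1$ such that the nodes lie in
$|s|<r_0$. Choose $\lambda_0\in(0,1)$ such that the zeros of $z$ lie in
$\re s<-\lambda_0$.
\begin{enumerate}
\item \emph{Delay model.} Take $M_0$ from Lemma~\ref{lem:delay} with $\Omega+4r_0$
in place of $\Omega$, and set:
\begin{equation*}
M(s)=\e^{2r_0}M_0(s+2r_0)+\frac{y_1(s)}{(s+3r_0)^{n+1}} .
\end{equation*}
Here $y_1$ is the polynomial of degree at most $n$ that makes
$E\triangleq\e^{-s}-M$ vanish at the nodes.
\item \emph{Filter.} With $k=\lceil(\rho+\eta)\ln\Omega\rceil+\rho+1$, set:
\begin{equation*}
F(s)=f\big((s+\lambda_0)/\Omega\big)^k,\qquad\theta=\beta k/\Omega .
\end{equation*}
Note that $F\to1$ uniformly on $|s|\leq2r_0$ as $\Omega\to\infty$.
\item \emph{Predictor.} Let $y$ be the polynomial of degree at most $n$ that
interpolates $\e^sz/F$ at the nodes, and set $Q=Fy/z$.
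\end{enumerate}
The observer and the control law are:
\begin{equation}\label{eq:dob}
\hat b=Q\big(P^{-1}(h-h^*)-Mu\big),\qquad u=-\hat b .
\end{equation}
To realize them, write $M=M_{\rm n}/M_{\rm d}$ and $F=F_{\rm n}/F_{\rm d}$ in
lowest terms. Since $z-MFy$ vanishes at the nodes, there is a polynomial $y_2$
with:
\begin{equation}\label{eq:bezout}
M_{\rm d}F_{\rm d}z-M_{\rm n}F_{\rm n}y=s\,a\,y_2 .
\end{equation}
Solving~\eqref{eq:dob} for $u$ gives:
\begin{equation}\label{eq:K}
u=-\frac{Q}{P(1-MQ)}\,Cx=-\frac{M_{\rm d}F_{\rm n}y}{s\,z\,y_2}\,Cx .
\end{equation}
This is strictly proper once $k>2\rho$. We implement it in the
form~\eqref{eq:ctrl} with $a_c$ proportional to $szy_2$.

\begin{lemma}\label{lem:upper}
Let Assumption~\ref{ass:plant} hold and let $\eta$ be fixed. For large $\Omega$,
the controller~\eqref{eq:K} is stabilizing and has order at most
$(1+\eta)\Omega/\pi+O(\sqrt\Omega)$. As $\Omega\to\infty$, its margin is
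$\mu=\mu_\infty+(|\gamma|+o(1))\theta$.
\end{lemma}
\begin{proof}
Constants here depend only on the plant and $\eta$. By~\eqref{eq:bezout}, the
order is $\deg M+\deg F+O(1)$. Since $\deg F=O(\ln\Omega)$, the order bound
follows.

\emph{Stability.} The nodes are fixed, so Cauchy's estimates on $|s|\leq2r_0$ show
that the coefficients of $y_1$ are $O(\e^{-c_0\sqrt\Omega})$ and those of $y$ are
$O(1)$. Hence $|E|\leq c$ in $\re s\geq-2r_0$, and
$|E|\leq c\,\e^{-c_0\sqrt\Omega}$ if also $|s|\leq\Omega+2r_0$. On the line
$s=-\lambda_0+\jj\omega$ we have $|y/z|\leq c(1+|\omega|)^\rho$ and $|F|\leq1$.
For $|\omega|\geq\Omega$, we bound $\rho+1$ factors of $F$ by $c\,\Omega/|\omega|$
and the others by $\e^{-1}$, which gives:
\begin{equation}\label{eq:Fbound}
|F|\leq c\,\Omega^{1-\eta}|\omega|^{-\rho-1}.
\end{equation}
Thus $|EQ|\leq c\,\Omega^{-\eta}\leq1/2$ on the whole line. As $EQ$ is bounded and
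analytic in $\re s\geq-\lambda_0$, the same bound holds in this half-plane.
By~\eqref{eq:bezout}, the characteristic function is proportional to:
\begin{equation*}
aszy_2+\e^{-s}zM_{\rm d}F_{\rm n}y=z^2M_{\rm d}F_{\rm d}\,(1+EQ),
\end{equation*}
which has no zeros in $\re s\geq0$.

\emph{Effect of the model error.} We have $R=Q/(1+EQ)$. So~\eqref{eq:identity}
gives $\Psi=\Psi_0+\Psi_1$, where:
\begin{equation*}
\Psi_0=G_1-GQ,\qquad\Psi_1=\frac{E}{sa}\cdot\frac{F^2y^2}{z(1+EQ)} .
\end{equation*}
Let $\psi_0,\psi_1$ be the inverse transforms. The function $E/(sa)$ is analytic
at the nodes, and it is $O(\e^{-c_0\sqrt\Omega})$ on $|s|\leq2r_0$ by the maximum
principle. Hence $\Psi_1$ is analytic in $\re s\geq-\lambda_0$, and it is $O(1/s)$
at infinity there. On the boundary line,
$|\Psi_1|\leq c\,\Omega^{\rho-1}\e^{-c_0\sqrt\Omega}$ for $|\omega|\leq\Omega$,
while~\eqref{eq:Fbound} gives $|\Psi_1|\leq c/\omega^2$ for $|\omega|\geq\Omega$.
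The Cauchy--Schwarz inequality and the Paley--Wiener theorem yield:
\begin{equation*}
\|\psi_1\|_{L^1}\leq c\,\|\e^{\lambda_0t}\psi_1\|_{L^2}=O(\Omega^{-3/2})=o(\theta).
\end{equation*}

\emph{Effect of the filter.} All contour integrals are over $|\zeta|=r_0$. From
$g(t)=\frac1{2\pi\jj}\oint\e^{\zeta t}G(\zeta)\dd\zeta$ and the definition of $y$,
we obtain for $|s|>r_0$:
\begin{equation*}
G_1=\frac1{2\pi\jj}\oint\frac{\e^\zeta G(\zeta)}{s-\zeta}\dd\zeta,\quad
\frac{y}{sa}=\frac1{2\pi\jj}\oint\frac{\e^\zeta G(\zeta)\,\dd\zeta}{F(\zeta)(s-\zeta)} .
\end{equation*}
Let $\tilde F(w)=F(w/\theta)$. Since $GQ=Fy/(sa)$, the Laplace transform of
$t\mapsto\psi_0(\theta t)$ is:
\begin{equation}\label{eq:Psi0}
\frac{\Psi_0(w/\theta)}{\theta}=\frac1{2\pi\jj}\oint\frac{\e^\zeta G(\zeta)}{F(\zeta)}\,
\frac{\tilde F(\theta\zeta)-\tilde F(w)}{w-\theta\zeta}\,\dd\zeta .
\end{equation}
By analytic continuation this holds wherever $\tilde F$ is analytic, so $\Psi_0$
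is stable. As $\Omega\to\infty$, the function
$\tilde F(w)=f\big((w+\lambda_0\theta)/(\beta k)\big)^k$ tends to $\e^{-w}$
locally uniformly in the plane. Therefore~\eqref{eq:Psi0} tends to
$\gamma(1-\e^{-w})/w$ locally uniformly, together with its derivative.

On the imaginary axis, $|\tilde F|\leq1$ and
$|\tilde F'|\leq\sup_{\re s\geq0}|f'|/\beta$. So~\eqref{eq:Psi0} and its
derivative are bounded by $c/(1+|w|)$ there, and both converge in $L^2$. By
Plancherel's theorem, $(1+t)\big(\psi_0(\theta t)-\gamma\mathbf 1_{[0,1]}(t)\big)$
tends to zero in $L^2(0,\infty)$. By Cauchy--Schwarz,
$\psi_0(\theta t)\to\gamma\mathbf 1_{[0,1]}(t)$ in $L^1$. Thus
$\|\psi_0\|_{L^1}=(|\gamma|+o(1))\theta$, and~\eqref{eq:identity} completes the
proof.
\end{proof}

\begin{remark}
The logarithm comes from prediction. The predictor $y/z$ has gain of order
$\omega^\rho$, so the filter attenuates by about $\Omega^{-\rho}$ where the delay
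model stops being accurate. This costs a lag of about
$(2/\pi)\rho\ln\Omega/\Omega$, which acts as additional delay.
\end{remark}

\section{Main Result}\label{sec:main}

Let $\mu_N$ be the infimum of $\mu$ over stabilizing controllers~\eqref{eq:ctrl}
of order at most $N$. Let $\mu_N^{\rm u}$ be the infimum over stabilizing
controllers~\eqref{eq:ctrl} of any order that have at most $N$ unstable poles.
Clearly $\mu_\infty\leq\mu_N^{\rm u}\leq\mu_N$.

\begin{theorem}\label{theo:main}
Consider system~\eqref{eq:sys} under Assumptions~\ref{ass:plant} and~\ref{ass:b},
with $g(\tau)\neq0$. Then:
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac{\mu_N-\mu_\infty}{\ln N/N}
=\lim_{N\to\infty}\frac{\mu_N^{\rm u}-\mu_\infty}{\ln N/N}
=\frac{2\rho}{\pi^2}\,\tau|g(\tau)| .
\end{equation}
The limits are the same if the controllers may measure only $h$.
\end{theorem}

The lower bound must not depend on the number of stable poles. To achieve this, we
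factor $S=\Theta W$ with:
\begin{equation*}
\Theta(s)=\prod_p\frac{s-p}{s+\bar p},
\end{equation*}
where $p$ runs over the zeros of $S$ in $\re s>0$. By~\eqref{eq:S}, these are the
unstable poles of the plant and of the controller. We also define:
\begin{equation*}
Y\triangleq\e^sS'=R-R' .
\end{equation*}
The next lemma shows that, where $S$ is bounded, $Y$ can be large only if $\Theta$
is small. Its idea is that of Nevanlinna's lemma on the logarithmic
derivative~\cite{hayman}.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass:plant}, every stabilizing controller~\eqref{eq:ctrl}
with $\varepsilon\leq1$ satisfies:
\begin{equation}\label{eq:key}
|Y(s)|\leq c\,\ln^2(2+|s|)\,|W(s)|,\qquad\re s\geq1,
\end{equation}
where $c$ depends only on the plant.
\end{lemma}
\begin{proof}
The function $W$ is analytic in $\re s\geq0$, has no zeros in $\re s>0$, tends to
$1$ at infinity, and has the modulus of $S$ on the imaginary axis.
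By~\eqref{eq:Rbound} and the maximum principle, $|W|<c_1|1+s|^{\rho+1}$, where
$c_1$ depends only on the plant. Hence:
\begin{equation*}
V(s)=\ln\big(c_1|1+s|^{\rho+1}/|W(s)|\big)
\end{equation*}
is positive and harmonic in $\re s>0$. Harnack's inequality gives
$|\nabla V|\leq V/\re s$.

Let $r_\omega=c_2\ln(2+|\omega|)$. If $c_2\geq2$ is large enough, depending only
on the plant, then~\eqref{eq:Rbound} gives $|\e^{-s}R|\leq1/2$ at
$s=r_\omega+\jj\omega$ for all $\omega$. At these points $|W|\geq|S|\geq1/2$, so
$V\leq c\ln(2+|\omega|)$. Integrating Harnack's inequality horizontally gives:
\begin{equation*}
V(1+\jj\omega)\leq r_\omega V(r_\omega+\jj\omega)\leq c\ln^2(2+|\omega|).
\end{equation*}
On the line $\re s=1$ we have $|W'/W|\leq|\nabla V|+\rho+1\leq V+\rho+1$. We also
have $|\Theta|\leq1$ there, and $|\Theta'|\leq1$ by Cauchy's estimate. Therefore
the identity:
\begin{equation*}
Y/W=\e^s\big(\Theta'+\Theta\,W'/W\big)
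\end{equation*}
proves~\eqref{eq:key} on this line.

For each fixed controller, $Y=R-R'$ and $1/W$ are bounded in $\re s\geq1$. So
$Y/\big(W\log^2(2+s)\big)$ is a bounded analytic function there, and it is bounded
by its supremum on the line. Since $|\log(2+s)|$ is comparable to $\ln(2+|s|)$ in
$\re s\geq1$, this proves~\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Take $\tau=1$ and let $\delta=2\rho\ln N/(\pi^2N)$.

For the upper bound, apply Lemma~\ref{lem:upper} with $\Omega=\pi N/(1+2\eta)$.
For large $N$ the order is at most $N$, and:
\begin{equation*}
\theta\leq(1+o(1))\Big(\frac2\pi+\eta\Big)(\rho+\eta)(1+2\eta)\frac{\ln N}{\pi N}.
\end{equation*}
Letting $\eta\to0$ gives $\limsup(\mu_N-\mu_\infty)/\delta\leq|\gamma|$. These
controllers measure only $h$.

It remains to prove $\liminf(\mu_N^{\rm u}-\mu_\infty)/\delta\geq|\gamma|$.
Suppose this fails. Then there is $\gamma_0<|\gamma|$ such that, for infinitely
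many $N$, some stabilizing controller with at most $N$ unstable poles has
$\varepsilon\leq\gamma_0\delta$. All limits below are taken along these $N$.
By~\eqref{eq:Rbound} and Cauchy's estimate, there is $c_3\geq1$, independent of
$N$, with:
\begin{equation}\label{eq:Ybound}
|Y(s)|\leq c_3|s|^\rho|1+\delta s|,\qquad\re s\geq1 .
\end{equation}

\emph{Step 1: the unstable poles limit the total log-gain.} This step is an
analogue of Bode's sensitivity integral~\cite{bode,freudenberg}. Fix $q\geq4$ and
let $\lambda=(\rho+2)\ln N$. We claim:
\begin{equation}\label{eq:budget}
\int_{-qN}^{qN}\ln^+|Y(\lambda+\jj\omega)|\,\dd\omega\leq(2\pi\rho+o(1))N\ln N .
\end{equation}
On the segment of integration, \eqref{eq:Rbound} gives $|S|\leq2$ for large $N$.
By Lemma~\ref{lem:key}, $\ln^+|Y|\leq-\ln|\Theta|+O(\ln\ln N)$ there. Each zero
$p$ adds to $-\ln|\Theta|$ the nonnegative term:
\begin{equation}\label{eq:green}
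\ln\Big|\frac{s+\bar p}{s-p}\Big|
=\frac12\ln\Big(1+\frac{4\lambda\re p}{|s-p|^2}\Big),\quad s=\lambda+\jj\omega,
\end{equation}
whose integral over $\omega\in\R$ is $2\pi\min\{\lambda,\re p\}$. Moreover,
$S(p)=0$ implies $\e^{\re p}=|R(p)|$.

If $|p|\leq4qN$, then~\eqref{eq:Rbound} gives $\re p\leq\rho\ln N+O(\ln\ln N)$. So
$p$ contributes at most $(2\pi\rho+o(1))\ln N$. If $|p|>4qN$, then
$\re p\leq c\ln|p|$, and $|s-p|\geq|p|/2$ on the segment. By~\eqref{eq:green},
such a zero contributes $O(\ln^2N/N)$. There are at most $N+n$ zeros, which
proves~\eqref{eq:budget}.

\emph{Step 2: decay on the real axis.} By~\eqref{eq:Ybound}, the function:
\begin{equation*}
\Gamma(s)=\ln\frac{c_3|s|^\rho|1+\delta s|}{|Y(s)|}
\end{equation*}
is nonnegative and superharmonic in $\re s>1$. For fixed $r>0$, put $X=r/\delta$
and $s_N=\lambda+X$. Poisson's inequality gives:
\begin{equation}\label{eq:poisson}
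\Gamma(s_N)\geq\frac1\pi\int_\R\frac{X\,\Gamma(\lambda+\jj\omega)}{X^2+\omega^2}\,\dd\omega .
\end{equation}
Let $\Lambda=\rho\ln(N/q)$ and $\mathcal I=\{t\in\R:1/q\leq|t|\leq q\}$, and
define:
\begin{equation*}
\chi_N(t)=\min\big\{1,\ \Lambda^{-1}\ln^+|Y(\lambda+\jj Nt)|\big\}.
\end{equation*}
On $\mathcal I$ we have $\Gamma(\lambda+\jj Nt)\geq\Lambda(1-\chi_N(t))$. Also
$0\leq\chi_N\leq1$, and~\eqref{eq:budget} gives
$\int_{\mathcal I}\chi_N\leq2\pi+o(1)$. Under these constraints,
$\int_{\mathcal I}\chi_N/t^2$ is largest when $\chi_N=1$ on the points of
$\mathcal I$ closest to zero. Hence:
\begin{equation*}
\int_{\mathcal I}\frac{1-\chi_N(t)}{t^2}\,\dd t\geq\frac2{\pi+1/q}-\frac2q-o(1).
\end{equation*}
Substitute $\omega=Nt$ in~\eqref{eq:poisson} and keep only $t\in\mathcal I$. Since
$X/N\to0$ and $X\Lambda/N\to\pi^2r/2$, we obtain:
\begin{equation*}
\liminf\Gamma(s_N)\geq\pi r\Big(\frac1{\pi+1/q}-\frac1q\Big).
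\end{equation*}
The left side does not depend on $q$, so we may let $q\to\infty$. As
$\delta s_N\to r$, this yields for every $r>0$:
\begin{equation}\label{eq:decay}
\limsup|Y(s_N)|/s_N^\rho\leq c_3(1+r)\e^{-r}.
\end{equation}

\emph{Step 3: passage to the limit.} The signed measures $\psi(\delta t)\dd t$ on
$[0,\infty)$ have total variation $\varepsilon/\delta\leq\gamma_0$. Along a
subsequence they converge weak-$*$ to a measure $\nu$ with total variation at most
$\gamma_0$. Their Laplace transforms $\Psi(w/\delta)/\delta$ then converge to the
transform $\hat\nu(w)$, locally uniformly in $\re w>0$. By~\eqref{eq:identity},
uniformly on $|s-s_N|\leq1$:
\begin{equation*}
\frac{R(s)}{s_N^\rho}=\frac{sG_1(s)-s\Psi(s)}{s_N^\rho\,s\,G(s)}
\longrightarrow\gamma-r\hat\nu(r).
\end{equation*}
The limit is constant on this disc, so $R'(s_N)/s_N^\rho\to0$ by Cauchy's
estimate. Now~\eqref{eq:decay} becomes:
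\begin{equation}\label{eq:limit}
|\gamma-r\hat\nu(r)|\leq c_3(1+r)\e^{-r},\qquad r>0 .
\end{equation}

\emph{Step 4: contradiction.} The function $\Phi(t)=\gamma t-\nu([0,t])$ has the
Laplace transform $\hat\Phi(w)=(\gamma-w\hat\nu(w))/w^2$. In $\re w\geq1$, the
function $w\e^w\hat\Phi(w)$ has exponential type. It is bounded on the line
$\re w=1$, and by~\eqref{eq:limit} it is bounded on the real half-line $w\geq1$.
The Phragm\'en--Lindel\"of principle, applied in the two quadrants, shows that it
is bounded in $\re w\geq1$. Thus $\e^w\hat\Phi(w)$ belongs to the Hardy space
$H^2$ of this half-plane. By the Paley--Wiener theorem, $\Phi=0$ almost everywhere
on $(0,1)$. Hence $|\gamma|t=|\nu([0,t])|\leq\gamma_0$ for almost all $t<1$, which
contradicts $\gamma_0<|\gamma|$.
\end{proof}

\begin{remark}
Since $\mu_N^{\rm u}$ is nonincreasing, Theorem~\ref{theo:main} gives
$\mu_N^{\rm u}>\mu_\infty$ for every $N\geq0$. In particular, LTI controllers
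without unstable poles stay a fixed distance above the delay limit, whatever their
order. The poles meant here are those of the complete controller~\eqref{eq:ctrl}.
The filter $Q$ in~\eqref{eq:dob} is stable, and the unstable poles arise when its
output is fed back through the delay model.
\end{remark}

\begin{remark}
Any sequence of order-$N$ controllers that attains the limit in~\eqref{eq:main}
has $(1-o(1))N$ unstable poles. Indeed, with at most $rN$ unstable poles for some
$r<1$, the statement on $\mu_N^{\rm u}$ would multiply the constant by at least
$1/r$.
\end{remark}

\begin{remark}
The lower bound uses finite dimensionality only to ensure that $R$ is analytic in
$\re s\geq0$ and vanishes at infinity there, and that $S$ has at most $N+n$ zeros
in $\re s>0$. It therefore also applies to LTI controllers with exact delay lines,
such as filtered predictors, whenever they have these properties.
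\end{remark}

\begin{example}\label{ex:compare}
Table~\ref{tab:truck} lists the clearance $h^*=b_h\mu$ needed by the truck of
Example~\ref{ex:truck}. The first row uses $\mu\geq1/(\alpha k_b)$ with the gains
$\alpha=0.25$~1/s and $k_b=0.55$~1/s selected in~\cite{alan}. The second row
uses~\eqref{eq:first}, and the third uses Theorem~\ref{theo:main}, where
$c_*=2b_h\tau g(\tau)/\pi^2\approx0.167$~m. In this model, raising the order can
reduce the clearance $\sigma/\alpha=b_h/(\alpha k_b)$ used in~\cite{alan} by a
factor of $20$, and no controller can reduce it by a factor of $20.1$.
\end{example}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
Controller & Required clearance\\ \hline
First-order DOB, gains of~\cite{alan} & at least $7.82$ m\\ \hline
First-order DOB, any stabilizing gains & at least $3.51$ m\\ \hline
Infimum over LTI controllers of order $N$ & $b_h\mu_\infty+(c_*+o(1))\ln N/N$\\ \hline
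Infimum over all causal controllers & $b_h\mu_\infty\approx0.39$ m\\ \hline
\end{tabular}
\caption{Clearance for the drag-free truck with constant leader speed.}
\label{tab:truck}
\end{table}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{theo:main} is asymptotic and does not give $\mu_N$ for a specific
small $N$. It also grants the designer exact knowledge of the plant and the delay,
whereas the controller of~\cite{alan} contains no delay model. This strengthens
the lower bound, but the observer~\eqref{eq:dob} relies on that knowledge. Some
fragility is unavoidable near the limit. Evaluating~\eqref{eq:identity} at
$\omega=|\gamma|/(2\varepsilon)$ gives
$|R(\jj\omega)|\geq(|\gamma|/2-o(1))\,\omega^\rho$ as $\varepsilon\to0$. So the
sensitivity peak of any nearly optimal LTI controller is at least of order
$\varepsilon^{-\rho}$.

The restriction to continuous-time LTI controllers matters. The next example shows
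that sampling can remove the logarithm.

\begin{example}\label{ex:sampled}
Let $P(s)=1/s$, so that $\mu_\infty=\tau^2/2$, and Theorem~\ref{theo:main} gives:
\begin{equation*}
\mu_N=\frac{\tau^2}2\Big(1+\Big(\frac4{\pi^2}+o(1)\Big)\frac{\ln N}N\Big).
\end{equation*}
Now sample at $t_i=i\tau/m$. Let $U_i$ and $J_i$ be the integrals of $u$ and $b$
up to $t_i$. Then $J_i=Cx(t_i)-U_{i-m}$ is known at time $t_i$. Hold $u$ constant
on $[t_i,t_{i+1})$ at the value that gives:
\begin{equation*}
U_{i+1}=-J_i-(m+1)(J_i-J_{i-1}).
\end{equation*}
This controller stores $m+2$ numbers. The sample
$Cx(t_{i+m+1})=J_{i+m+1}+U_{i+1}$ is a linear extrapolation error, so its
magnitude is at most $b_h(m+1)(m+2)\tau^2/(2m^2)$. Between samples
$C\ddot x=\dot b$, which adds at most $b_h\tau^2/(8m^2)$. Thus a clearance of
$b_h\big(\tau^2/2+O(1/m)\big)$ is safe.
\end{example}

\section{Conclusions}\label{sec:conclusions}

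We determined the asymptotically least safety margin of high-order LTI controllers
for single-input, minimum-phase linear systems with a known input delay and a
matched Lipschitz disturbance. If $g(\tau)\neq0$, the excess over the delay limit
decays as $\ln N/N$ with an explicit constant, whether $N$ counts all states or
only unstable poles. A predictive disturbance observer gives the matching upper
bound. In the drag-free cruise control example, most of the margin of the
first-order observer is not forced by the delay.

Open problems include the exact least margin of controllers without unstable poles,
the least margin under a prescribed sensitivity peak, and extensions to
nonminimum-phase and nonlinear plants.

\end{document}
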